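\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\one}{{\mathbf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{High-Precision Dequantized Sampling via Primal-Dual Gradient Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang initiated the study of classical algorithms that match quantum machine learning on low-rank data up to polynomial factors. An exponential gap has remained in the precision. To sample from the solution of a regression or recommendation problem within total variation distance $\epsilon$, quantum algorithms pay ${\rm polylog}(1/\epsilon)$, while the known dimension-free classical algorithms pay ${\rm poly}(1/\epsilon)$. This paper closes the gap. We sample from the minimum-norm solution of a linear system with Frobenius condition number $\kappa$ in expected time $\kappa^4\,{\rm polylog}(\kappa/\epsilon)$, and we prove the corresponding result for singular value transformation by any bounded polynomial. The sampler is built on the saddle-point recursions of gradient temporal-difference learning. Finally, we show that $\Omega(\log(1/\epsilon))$ queries are always needed, and that $\Omega(1/\epsilon)$ queries are needed if time is measured in the worst case or if the matrix can be accessed only through its rows.
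\end{abstract}

\begin{IEEEkeywords}
Quantum machine learning, dequantization, linear regression, saddle-point problem, primal-dual gradient dynamics, rejection sampling
\end{IEEEkeywords}

\section{Introduction}

Quantum algorithms for recommendation systems~\cite{kp}, linear regression~\cite{cgj} and singular value transformation~\cite{gslw} prepare a state proportional to a solution vector $x$. Measuring it returns the index $j$ with probability $x_j^2/\|x\|^2$. In 2019, Tang~\cite{tang} showed that a classical algorithm with comparable data structures can imitate such a measurement in time independent of the dimension, and this ``dequantization'' was later extended to general singular value transformations~\cite{chia,bt}. However, the classical running times are polynomial in $1/\epsilon$, where $\epsilon$ is the error, while the quantum ones are polynomial in $\log(1/\epsilon)$. Bakshi and Tang~\cite[Sec.~1.1]{bt} observe that this gap disappears when a statistic of the output state must be estimated, so that it is not a realizable speedup, ``except possibly for sampling tasks.'' To our knowledge, the case of sampling has remained open, although it is the task that a quantum recommendation system performs.

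Our goal is to settle this case. The starting point is the construction of gradient temporal-difference (GTD) algorithms by Lee, Lim, Park and Choi~\cite{lee}. They treat a linear equation as the constraint of a program with a null or quadratic objective, run the primal-dual gradient dynamics (PDGD) of its Lagrangian, and obtain stability from~\cite{qu}. Each update of this dynamics is linear in the data matrix, so sampled products leave every iterate exactly unbiased. We never compute an $\epsilon$-accurate solution. Instead, we run a stochastic PDGD a few times at constant accuracy, and we turn its unbiasedness into an accurate sample. The contributions are as follows.
\begin{enumerate}
\item High-precision samplers: We sample from the solution of a linear system in expected time $\kappa^4\,{\rm polylog}(\kappa/\epsilon)$ (Theorem~\ref{thm:reg}). For a bounded polynomial $f$ of degree $d$ and a unit vector $b$, we sample from $f(A)b$ in expected time $d^4\max\{1,\|A\|_F^4\}/\|f(A)b\|^2$, up to logarithmic factors (Theorem~\ref{thm:poly}). Neither bound depends on the dimension.

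\item A general template: Both results follow from one theorem, which applies to every linear recursion that satisfies a deterministic stability condition (Theorem~\ref{thm:trial}).

\item Lower bounds: A logarithmic dependence on $1/\epsilon$ is unavoidable. The dependence becomes $\Omega(1/\epsilon)$ if expected time is replaced by worst-case time (Theorem~\ref{thm:lb1}), or if access to the columns is withdrawn (Theorem~\ref{thm:lb2}).
\end{enumerate}

The closest earlier results are the following. Singular value transformation was dequantized with precision factor $\epsilon^{-6}$ in~\cite{chia}, and with factor $\epsilon^{-2}$ in~\cite{bt}. The latter work introduced the use of a sketched Chebyshev recurrence and of bounds on partial sums of Chebyshev coefficients, and we use both ideas. For linear systems, stochastic gradient methods give $\epsilon^{-4}$~\cite{gst} and $\epsilon^{-2}$~\cite{sm,chen}. Kaczmarz-type methods reach $\log(1/\epsilon)$, but their cost grows with the number of nonzero entries in a row~\cite{sm}. A lower bound quadratic in the Frobenius norm was proved in~\cite{ms}, and the quartic quantum-classical gap is shown to be tight in~\cite{chko}. We neither use nor reprove these lower bounds.

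Our acceptance step is related to Bernoulli factories~\cite{ko} and nonnegative unbiased estimation~\cite{jt}, and its use of monotone random bounds is in the spirit of~\cite{lkpr}. It is known that $(2p-1)^2$ has a quantum factory but no classical one~\cite{ko,djr}, and Theorem~\ref{thm:lb1} quantifies this obstruction. We also borrow the von Neumann--Ulam random walk~\cite{fl} and the idea of sparsifying iterates without bias~\cite{lw}.

\section{Preliminaries}

\subsection{Sample-and-query access}
All matrices are real. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|X\|_q:=(\E|X|^q)^{1/q}$ for a random scalar $X$. For $v\ne0$, let $\D_v$ be the distribution $\D_v(j)=v_j^2/\|v\|^2$. By the Cauchy--Schwarz inequality, the total variation distance between $\D_v$ and $\D_{v'}$ is at most the sine of the angle between $v$ and $v'$. Hence
\begin{equation}
d_{\rm TV}(\D_v,\D_{v'})\le\|v-v'\|/\|v\|.\label{eq:tv}
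\end{equation}

Access to a vector $v$ means that we can read an entry, read $\|v\|$, and draw from $\D_v$. \emph{Row access} to a matrix means access to each row and to the vector of row norms. \emph{Two-sided access} to $A$ means row access to $A$ and to $A^T$. It can be set up by linear-time preprocessing, which is the setting of~\cite{bt}, and it gives row access to the symmetric dilation $\left[\begin{smallmatrix}0&A^T\\A&0\end{smallmatrix}\right]$. Each access, arithmetic operation and uniform random number has unit cost. Constants in $O(\cdot)$ are absolute.

\subsection{Two facts from probability}
\begin{lemma}[{Burkholder--Rosenthal inequality, \cite[Thm.~4.1]{pinelis}}]\label{lem:br}
There is an absolute constant $C_0$ such that, for every real martingale difference sequence $(\Delta_k)$ and every $q\ge2$,
\[
\Big\|\sum_k\Delta_k\Big\|_q\le C_0\Big(\sqrt q\,\Big\|\sum_k\E[\Delta_k^2\mid{\rm past}]\Big\|_{q/2}^{1/2}+q\,\big\|\max_k|\Delta_k|\big\|_q\Big).
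\]
\end{lemma}
For $n$ differences, the last norm is at most $n^{1/q}\max_k\|\Delta_k\|_q$.

\begin{lemma}\label{lem:kac}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ and integrable, let $Z_n=Y_1+\cdots+Y_n$, and define
\begin{equation}
X_n:=\Big(\min_{1\le k\le n}Z_k\Big)_++\Big(\min_{1\le k\le n}(-Z_k)\Big)_+.\label{eq:X}
\end{equation}
Then $|Y_1|=X_1\ge X_2\ge\cdots\ge0$ and $\E X_n=\E|Z_n|/n$.
\end{lemma}
\begin{proof}
Monotonicity is clear. Let $Z_0=0$ and $M_n=\max_{0\le k\le n}Z_k$. Kac's formula~\cite{kac,spitzer} states that $\E M_n=\sum_{k=1}^n\E(Z_k)_+/k$. Now $M_n-M_{n-1}=(\min_{0\le k<n}(Z_n-Z_k))_+$. Reversing $Y_1,\ldots,Y_n$ shows that this variable has the law of the first term of~\eqref{eq:X}. That term therefore has mean $\E(Z_n)_+/n$. The same argument for $(-Y_k)$ handles the second term.
\end{proof}

\subsection{Saddle-point dynamics}
The program $\min_\theta\varphi(\theta)$ subject to $A\theta=b$ has the Lagrangian $L(\theta,\lambda)=\varphi(\theta)+\lambda^T(b-A\theta)$. Its PDGD with step-size $\eta$ moves $\theta$ by $-\eta\nabla_\theta L$ and $\lambda$ by $\eta\nabla_\lambda L$. In~\cite{lee}, the constraint is the projected Bellman equation. The choice $\varphi\equiv0$ is the starting point for deriving GTD2 there, and a quadratic $\varphi$ gives GTD3.

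\section{Review of dequantized sampling}
We consider two problems, with $0<\epsilon\le1/10$ throughout. The first is the sampling task for the linear systems studied in~\cite{sm,chen}.

\begin{problem}[Linear system]\label{prob:reg}
We have two-sided access to $A$, access to a nonzero vector $b$ in the range of $A$, and a lower bound $\sigma>0$ on the nonzero singular values of $A$. Let $\kappa:=\|A\|_F/\sigma$ and $\theta^*:=A^+b$. Output an index whose law is within total variation distance $\epsilon$ of $\D_{\theta^*}$.
\end{problem}

\begin{problem}[Polynomial transformation]\label{prob:poly}
We have row access to a symmetric $A\neq0$ with $\|A\|\le1/2$, access to a unit vector $b$, and the Chebyshev expansion $f=\sum_{k=0}^da_kT_k$, $d\geq1$, of a polynomial with $|f|\le1$ on $[-1,1]$. We also know a number $0<\nu\le\|f(A)b\|$. Output an index whose law is within total variation distance $\epsilon$ of $\D_{f(A)b}$.
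\end{problem}

The normalization $\|A\|\le1/2$ is the one under which the quantum cost is quoted in~\cite[Sec.~1.1]{bt}. Taking $A$ to be a dilation and $f$ to be even or odd gives the singular value transformation of a rectangular matrix. Recommendation systems and truncated least squares are obtained from polynomial approximations of a threshold and of the reciprocal~\cite{gslw,bt}.

The dimension-free algorithms cited above first describe a vector that is $\epsilon$-close to the solution, and then sample from it using~\eqref{eq:tv}. Such a description reveals averages of the input to accuracy $\epsilon$, which costs ${\rm poly}(1/\epsilon)$. A single sample reveals much less. We will use only unbiased estimates of the coordinates whose fluctuations have a known scale.

\section{Saddle-point recursions}
Let $H$ be a symmetric matrix with rows $h_i$, to which we have row access, and let $b$ be a vector whose entries we can read. Given a table of scalars $\beta_s$ and $c_{s,t}$, consider the recursion
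\begin{equation}
z_s=\beta_sb+\sum_{t<s}c_{s,t}Hz_t\quad(1\le s\le S),\qquad x:=z_S.\label{eq:rec}
\end{equation}
Its \emph{response matrices} are the polynomials in $H$ defined for $t<s$ by
\begin{equation}
R_{s,t}=c_{s,t}I+H\sum_{t<r<s}c_{s,r}R_{r,t}.\label{eq:resp}
\end{equation}
By induction, if an error $\xi_t$ is added to the product at each stage $t$, then $z_s$ changes by $\sum_{t<s}R_{s,t}\xi_t$.

\begin{assumption}\label{as:stable}
We know numbers $\alpha>0$ and $K\ge2$, and we can read and sample a probability vector $p$, such that for all $i$ and all stages $s$ and $t<s$:
\begin{enumerate}
\item $\|h_i\|^2\le p_i$ and $|\beta_sb_i|\le K\sqrt{p_i}$;
\item $\|z_s\|\le1$;
\item $|c_{s,t}|\le\alpha$ and $\|R_{s,t}\|\le\alpha$;
\item $S\alpha\le K$ and $S\le K^2$.
\end{enumerate}
\end{assumption}
Coordinates with $p_i=0$ vanish in every $z_s$, and we discard them. The running time will be governed by $K$.

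\subsection{Quadratic objective}
The vector $\theta^*$ of Problem~\ref{prob:reg} minimizes $\frac\sigma2\|\theta\|^2$ subject to $A\theta=b$. The PDGD of this program is the Euclidean variant of GTD3:
\begin{equation}
\theta_{k+1}=(1-\eta\sigma)\theta_k+\eta A^T\lambda_k,\qquad\lambda_{k+1}=\lambda_k+\eta(b-A\theta_k),\qquad\theta_0=0,\ \lambda_0=0.\label{eq:gtd3}
\end{equation}

\begin{proposition}\label{prop:gtd3}
Let $\eta=\sigma/(2\|A\|_F^2)$ and $k_*=\lceil8\kappa^2\ln(5/\epsilon)\rceil$. Then $\|\theta_{k_*}-\theta^*\|\le\frac\epsilon2\|\theta^*\|$. For any given $\rho\ge\|\theta^*\|$, the vector $x=(\theta_{k_*},0)/(4\rho)$ is the output of a recursion~\eqref{eq:rec} that satisfies Assumption~\ref{as:stable} with $K=O(\kappa\ln(1/\epsilon))$.
\end{proposition}
\begin{proof}
Write $F=\|A\|_F$. For a real $\varsigma$ with $\sigma\le|\varsigma|\le F$, put
\[
J=\begin{bmatrix}-\sigma&\varsigma\\-\varsigma&0\end{bmatrix},\qquad V(v)=v_1^2+v_2^2-\frac\sigma\varsigma v_1v_2 .
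\]
This is a Lyapunov function with a cross term, as in~\cite{qu}, and $\frac12\|v\|^2\le V(v)\le\frac32\|v\|^2$. Expanding gives $V((I+\eta J)v)=(1-\eta\sigma+\eta^2\varsigma^2)V(v)$. The factor is at most $1-1/(4\kappa^2)$, so
\begin{equation}
\|(I+\eta J)^k\|\le\sqrt3\,e^{-k/(8\kappa^2)}.\label{eq:block}
\end{equation}
The pair $\theta^*$, $\lambda^*=\sigma(A^T)^+\theta^*$ is an equilibrium of~\eqref{eq:gtd3}, and $\|\lambda^*\|\le\|\theta^*\|$. The iterates stay in the ranges of $A^T$ and $A$. In the singular bases, their error therefore evolves by blocks $I+\eta J$, and its norm is at most $\sqrt6e^{-k/(8\kappa^2)}\|\theta^*\|$. This proves the first claim, and also $\|\theta_k\|,\|\lambda_k\|\le4\|\theta^*\|$.

Let $H$ be the dilation of $A$ divided by $\sqrt2F$, and let $p_i=\|h_i\|^2$. Let $z_1,\ldots,z_S$ be the vectors $(0,\lambda_0),(\theta_0,0),\ldots,(0,\lambda_{k_*}),(\theta_{k_*},0)$ divided by $4\rho$, so that $S=2k_*+2$. The identities
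\[
\theta_k=\eta\sum_{r<k}(1-\eta\sigma)^{k-1-r}A^T\lambda_r,\qquad\lambda_k=k\eta b-\eta\sum_{r<k}A\theta_r
\]
give the form~\eqref{eq:rec}, with input vector $(0,b)$, $|\beta_s|\le k_*\eta/(4\rho)$, and $|c_{s,t}|\le\sqrt2F\eta=1/(\sqrt2\kappa)$.

To bound $R_{s,t}$, we evaluate its polynomial at the eigenvalues of $H$. At $0$ the value is $c_{s,t}$. Every other eigenvalue is $\varsigma/(\sqrt2F)$ with $\sigma\le|\varsigma|\le F$. There, a unit error in one product creates a state of length $\sqrt2F\eta$, which then evolves by $I+\eta J$. By~\eqref{eq:block}, we may take $\alpha=2/\kappa$. Put $K=S\alpha$. Then $S\le K^2$ because $S\ge\kappa^2$. Finally, $b=A\theta^*$ implies that the $i$-th entry of $(0,b)$ is at most $\sqrt2F\rho\sqrt{p_i}$ in absolute value, which gives the first condition.
\end{proof}

\subsection{Null objective}
For Problem~\ref{prob:poly}, we use
\begin{equation}
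v_0=b,\qquad v_1=Av_0,\qquad v_{k+1}=2Av_k-v_{k-1},\qquad x=\sum_{k=0}^da_kv_k.\label{eq:cheb}
\end{equation}
Suppose that $A$ is the dilation of a matrix $B$ and that $b$ lies in the first block. The nonzero blocks $\theta_k$ of $(-1)^kv_{2k}$ and $\lambda_k$ of $(-1)^kv_{2k+1}$ then obey $\theta_{k+1}=\theta_k-2B^T\lambda_k$ and $\lambda_{k+1}=\lambda_k+2B\theta_{k+1}$. Thus~\eqref{eq:cheb} is the alternating PDGD of the null-objective Lagrangian $\lambda^TB\theta$.

\begin{proposition}\label{prop:cheb}
Let $F=\max\{1,\|A\|_F\}$. The recursion~\eqref{eq:cheb} outputs $x=f(A)b$ and satisfies Assumption~\ref{as:stable} with $K=7(d+2)(1+\ln d)F$.
\end{proposition}
\begin{proof}
Let $H=A/(\sqrt2F)$, and let $p$ be the equal mixture of $\D_b$ and the squared row-norm distribution of $A$. List $v_0,\ldots,v_d,x$ as $z_1,\ldots,z_S$, with $S=d+2$. Since $v_k=T_k(A)b$, we have $x=f(A)b$ and $\|z_s\|\le1$. Unrolling the terms $-v_{k-1}$ gives the form~\eqref{eq:rec}. Each $\beta_s$ equals some $T_k(0)$ or $f(0)$, so the first condition holds.

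An error $\xi$ in $Av_t$ changes $v_k$ by $2U_{k-t-1}(A)\xi$ for $k>t$, or by half of this if $t=0$. Here $U_{j-1}(\cos\phi)=\sin(j\phi)/\sin\phi$. For $|\cos\phi|\le1/2$, this response is at most $4/\sqrt3$, and the response of $x$ is at most $\frac4{\sqrt3}|\sum_{k=t+1}^da_ke^{{\rm i}k\phi}|$. For $k\ge1$ we have $a_k=\frac1\pi\int_{-\pi}^\pi f(\cos\psi)e^{-{\rm i}k\psi}d\psi$. Summing the geometric series gives
\[
\Big|\sum_{k=t+1}^da_ke^{{\rm i}k\phi}\Big|\le\frac1\pi\int_{-\pi}^\pi\min\{d,\pi/|\psi|\}\,d\psi=2(1+\ln d).
\]
An error in $Hv_t$ is an error $\sqrt2F$ times as large in $Av_t$. Hence $\alpha=7(1+\ln d)F$ bounds the response polynomials on the spectrum of $H$, and also at $0$, where they equal $c_{s,t}$. Take $K=S\alpha$.
\end{proof}

In both cases the coefficient table takes $O(S^2)=O(K^4)$ time to compute. In the next section, we construct a stochastic version of an arbitrary recursion that satisfies Assumption~\ref{as:stable}.

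\section{Stochastic PDGD with light tails}
We use the weighted coordinates $v[i]:=v_i/\sqrt{p_i}$ and $G[i,j]:=G_{ij}/\sqrt{p_ip_j}$, in which
\[
(Gv)[i]=\sum_jp_jG[i,j]v[j],\qquad\|v\|^2=\sum_ip_iv[i]^2 .
\]
Assumption~\ref{as:stable} gives $\sum_jp_jH[i,j]^2\le1$ and $\sum_t|c_{s,t}|\le K$. Hence $|(Hz_t)[i]|\le1$ and
\begin{equation}
|z_s[i]|\le2K.\label{eq:sup}
\end{equation}
We want an unbiased estimate of $x[i]$ whose error is $O(1)$ with overwhelming probability, for every $i$. Sampling $j\sim p$ in each product does not suffice, because both $H[i,j]$ and $z_t[j]$ can be large.

To handle large matrix entries, write $H=H^\flat+H^\sharp$, where $H^\sharp$ keeps the entries with $|H[i,j]|>2K$. Both parts are symmetric, and
\begin{equation}
\sum_jp_j|H^\sharp[i,j]|\le\frac1{2K},\qquad\|H^\sharp\|\le\frac1{2K}.\label{eq:sharp}
\end{equation}
The first bound follows from $\sum_jp_jH[i,j]^2\le1$. The second follows from the first by the Schur test with weights $\sqrt{p_i}$. We simulate $H^\flat$ forward by sampling, and $H^\sharp$ backward by a short random walk.

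At stage $t$, the algorithm generates $m$ pairs $(j_{t,l},\Xi_{t,l})$. It stores, in order, only those with $\Xi_{t,l}\ne0$, which we call \emph{records}. The pairs define two vectors, neither of which is formed explicitly:
\begin{equation}
g_s[i]:=\beta_sb[i]+\frac1m\sum_{t<s}\sum_{l=1}^mc_{s,t}H^\flat[i,j_{t,l}]\,\Xi_{t,l},\qquad y_s:=g_s+\sum_{t<s}c_{s,t}H^\sharp y_t.\label{eq:gy}
\end{equation}
Algorithm~\ref{alg:probe} estimates $y_s[i]$ from the records of the stages before $s$. Its random threshold makes the output zero most of the time, but retains large coordinates more often.

\begin{algorithm}[h]
\caption{${\rm Probe}(s,i)$}\label{alg:probe}
\begin{algorithmic}[1]
\State Set $\chi=2$ and $(r,k)=(s,i)$.
\State With probability $1/2$, go to step 3. With probability $|c_{r,t}|\,p_j\,|H^\sharp[k,j]|$, for each $t<r$ and each $j$, multiply $\chi$ by $\sgn(c_{r,t}H^\sharp[k,j])$, set $(r,k)=(t,j)$, and repeat step 2. With the remaining probability, return $0$.
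\State Draw $u\in[0,K]$ with density $(1+u)/\Gamma$, where $\Gamma=K+K^2/2$.
\State With $g=g_r[k]$, return $\chi\,\sgn(g)\Big(\dfrac{\Gamma}{1+u}\one\{|g|>u\}+(|g|-K)_+\Big)$.
\end{algorithmic}
\end{algorithm}

By~\eqref{eq:sharp}, the moves in step 2 have total probability at most $1/2$. One execution of step 2 takes constant time, as follows. If a fair coin does not send us to step 3, draw $t$ uniformly from $\{1,\ldots,S\}$ and $j\sim\D_{h_k}$. If $t<r$ and $|H[k,j]|>2K$, make the move with probability $2S|c_{r,t}|\,\|h_k\|^2/(p_k|H[k,j]|)\le1$. In all other cases, including $h_k=0$, return $0$.

Let $C_1$ be a large absolute constant, fixed in Appendix~\ref{app:mom}. The parameters of Algorithm~\ref{alg:run} are determined by a moment order $q$, and satisfy
\begin{equation}
\Lambda=C_1q^2,\qquad m=\lceil\Lambda K^4/S\rceil,\qquad m'=\lceil\Lambda K^2\rceil,\qquad q\ge8,\qquad e^q\ge2\Lambda K^4.\label{eq:par}
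\end{equation}

\begin{algorithm}[h]
\caption{Stochastic PDGD}\label{alg:run}
\begin{algorithmic}[1]
\State \emph{Run:} For $t=1,\ldots,S-1$ and $l=1,\ldots,m$, draw $j_{t,l}\sim p$ and set $\Xi_{t,l}={\rm Probe}(t,j_{t,l})$.
\State \emph{Evaluation of the run at $i$:} Return the average of $m'$ independent calls to ${\rm Probe}(S,i)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:mom}
For every $i$, the evaluation $Y$ of a fresh run at $i$ satisfies $\E Y=x[i]$ and $\|Y-x[i]\|_q\le1$.
\end{proposition}
The proof is given in Appendix~\ref{app:mom}.

Computing $g_r[k]$ in every probe would be too slow. Write $g_r[k]=\beta_rb[k]+\sum_{a=1}^{N_r}\vartheta_a$, with one term for each of the $N_r$ records of the stages before $r$. If $u\ge1$ and $N_r\ge1$, we first \emph{screen} the probe. We estimate the sum by the median of $\lceil8q\rceil$ averages, each of $\lceil64N_r/u^2\rceil$ values $N_r\vartheta_a$ with $a$ uniform. If the resulting estimate $\hat g$ of $g$ has $|\hat g|\le u/2$, the probe returns $0$. In all other cases it computes $g$ exactly.

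Call a screening \emph{accurate} if $|\hat g-g|\le u/4$. An accurate screening does not change the output of the probe. Moreover, the probe then takes time at most a constant times its \emph{charge}
\begin{equation}
(\text{number of executions of step 2})+q(1+N_r/u^2)\one\{u\ge1\}+N_r\one\{u\le\max\{1,4|g|\}\},\label{eq:charge}
\end{equation}
where the last two terms are absent if step 3 is not reached. We analyze the \emph{ideal} process, in which screenings are computed but ignored. Proposition~\ref{prop:mom} refers to this process. The implementation agrees with it until the first inaccurate screening.

\begin{proposition}\label{prop:cost}
Suppose that evaluation points are chosen independently of the run. In the ideal process:
\begin{enumerate}
\item each probe has an inaccurate screening with probability at most $2e^{-q}$;
\item the expected charge of a run is $O(q^6K^4)$;
\item the expected charge of an evaluation is $O(q^6K^2)$ at $i\sim p$, and $O(q^6K^4)$ at any fixed $i$.
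\end{enumerate}
\end{proposition}
The proof is given in Appendix~\ref{app:cost}. It remains to convert these estimates, which have only constant accuracy, into a sample of high precision.

\section{High-precision sampler}
Two independent evaluations at $j$ satisfy $\E YY'=x[j]^2$. Their product can be negative, however, so it cannot serve as an acceptance probability. We use instead the product $X_nX_n'$ of two independent copies of~\eqref{eq:X}. It is nonnegative and nonincreasing in $n$, and its mean exceeds $x[j]^2$ by at most $1/n$. Late rejections are therefore rare, and their expected cost is a harmonic sum. Late acceptances are needed only when $x[j]$ is small, and such indices are seldom accepted.

Fix $0<\delta\le1/2$. With a sufficiently large absolute constant $C_2$, put
\[
q=C_2\ln(K/\delta),\qquad M=\lceil12qK^2\rceil,\qquad n_*=\lceil1/\delta\rceil,\qquad w=2eC_0q .
\]
In particular, \eqref{eq:par} holds.

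\begin{algorithm}[h]
\caption{Trial}\label{alg:trial}
\begin{algorithmic}[1]
\State Make two independent runs, and draw $j_1,\ldots,j_M\sim p$ independently.
\State Evaluate both runs at each $j_l$. Let $W_l$ be the absolute value of the product of the two evaluations, divided by $20M$.
\State If $\sum_lW_l>1$, fail. Otherwise select $l$ with probability $W_l$, and fail with the remaining probability.
\State Let $j=j_l$, let $Y_1,Y_1'$ be its two evaluations, and draw $\zeta$ uniformly from $(0,|Y_1Y_1'|)$.
\For{$n=1,\ldots,n_*$}
\State If $n\ge2$, obtain $Y_n$ and $Y_n'$ by evaluating two fresh runs at $j$.
\State Form $Z_n,X_n$ from $(Y_k)$ and $Z_n',X_n'$ from $(Y_k')$ as in Lemma~\ref{lem:kac}.
\State If $X_nX_n'\le\zeta$, fail.
\State If $n=n_*$, or if $n\ge4$ and $|Z_n|\ge3w\sqrt n$, return $j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:trial}
Under Assumption~\ref{as:stable}, Algorithm~\ref{alg:trial} with screening takes expected time $O(K^4\ln^8(K/\delta))$, and
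\[
\sum_j\Big|\Prob(\text{the trial returns }j)-\frac{x_j^2}{20}\Big|\le\delta .
\]
\end{theorem}
\begin{proof}
Call a quantity \emph{negligible} if it is at most $e^{-q/2}$ times a fixed polynomial in $K$, $q$ and $1/\delta$. Finitely many such quantities appear below, and we choose $C_2$ so that their sum is at most $\delta/2$.

\emph{Screening.} A trial makes polynomially many probes, and each takes time $O(qSm)$ in the worst case. By Proposition~\ref{prop:cost}, inaccurate screenings contribute negligibly to both the output law and the expected time. We may therefore consider the ideal process.

\emph{Selection.} Let $\Prob_j$ be the law under which all $Y_n,Y_n'$, $n\le n_*$, are evaluations at $j$ of independent runs. Define a measure $\Q$ on tuples $(j,(Y_n),(Y_n'),\zeta)$ as follows: $j$ has weight $p_j/20$, the sequences have law $\Prob_j$, and $\zeta$ has Lebesgue measure on $(0,|Y_1Y_1'|)$. For the analysis, generate all the fresh evaluations, whether or not the loop uses them.

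For each $l$, the index $j_l$ has law $p$, and its two evaluations are conditionally independent given $j_l$. Sum over $l$ with the weights $W_l$. This shows that the law of the tuple, on the event that step 4 is reached, is dominated by $\Q$, and that the missing mass is $\E[W\one\{W>1\}]$, where $W=\sum_lW_l$.

The variables $x[j_l]^2$ are independent, lie in $[0,4K^2]$ by~\eqref{eq:sup}, and have mean $\|x\|^2\le1$. By the Chernoff bound, their average exceeds $2$ with probability at most $e^{-M/(12K^2)}\le e^{-q}$. By Proposition~\ref{prop:mom}, each evaluation errs by more than $e$ with probability at most $e^{-q}$. Outside these events, $W\le(4+2e^2)/20<1$. Under $\Prob_j$ we also have
\begin{equation}
\|Y_1Y_1'\|_2\le x[j]^2+1\le5K^2.\label{eq:l2}
\end{equation}
Hence $\|W\|_2\le K^2$, and the missing mass is negligible by the Cauchy--Schwarz inequality.

\emph{Early acceptance.} Write $\mu=x[j]$. Let $\mathcal G$ be the event that $|Z_n-n\mu|\le w\sqrt n$ and $|Z_n'-n\mu|\le w\sqrt n$ for all $n\le n_*$. Lemma~\ref{lem:br} gives $\|Z_n-n\mu\|_q\le2C_0q\sqrt n$, so $\Prob_j(\mathcal G^c)\le2n_*e^{-q}$. By~\eqref{eq:l2}, $\Q(\mathcal G^c)$ is negligible.

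Suppose that $\mathcal G$ holds, $n\ge4$, and $|Z_n|\ge3w\sqrt n$. Then $|\mu|\sqrt n\ge2w$, and by symmetry we may take $\mu>0$. For $n\le k\le n_*$, we have $\mu(\sqrt k-1)\ge w$. Multiplying by $\sqrt k+1$ gives
\[
Z_k\ge k\mu-w\sqrt k\ge\mu+w\ge\max\{Z_1,0\}.
\]
Thus $X_{n_*}=X_n$, and likewise $X'_{n_*}=X'_n$. On $\mathcal G$, the loop therefore returns $j$ if and only if $X_{n_*}X'_{n_*}>\zeta$.

\emph{Output law.} By Lemma~\ref{lem:kac}, independence, and ${\rm Var}(Y_1)\le1$,
\begin{equation}
\frac{p_jx[j]^2}{20}\le\Q(\text{index }j,\ X_nX_n'>\zeta)=\frac{p_j}{20}\Big(\frac{\E|Z_n|}n\Big)^2\le\frac{p_j}{20}\Big(x[j]^2+\frac1n\Big).\label{eq:surv}
\end{equation}
Take $n=n_*$ and recall that $p_jx[j]^2=x_j^2$. The total error is at most $1/(20n_*)$ plus negligible terms, and hence at most $\delta$.

\emph{Running time.} On $\mathcal G$, round $n+1$ takes place only if $X_nX_n'>\zeta$ and, in addition, $n\le3$ or $n\,x[j]^2<16w^2$. Sum~\eqref{eq:surv} over these $n\le n_*$ and over $j$. The expected number of rounds after the first is at most
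\[
\frac1{20}\sum_jp_j\big(3x[j]^2+16w^2+1+\ln n_*\big)+n_*\Q(\mathcal G^c)=O(q^2).
\]
Given the past, each such round has expected charge $O(q^6K^4)$ by Proposition~\ref{prop:cost}. Steps 1--3 have expected charge $O(q^6K^4+Mq^6K^2)$. The total is $O(q^8K^4)$.
\end{proof}

For nonzero nonnegative vectors $a$ and $a'$, the total variation distance between their normalizations is at most $\|a-a'\|_1/\|a'\|_1$. A successful trial therefore returns an index whose law is within
\begin{equation}
20\delta/\|x\|^2\label{eq:cond}
\end{equation}
of $\D_x$. The two main results follow.

\begin{theorem}\label{thm:poly}
Problem~\ref{prob:poly} can be solved in expected time
\[
O\Big(\frac{d^4F^4}{\|f(A)b\|^2}\ln^{12}\frac{dF}{\epsilon\nu}\Big),\qquad F=\max\{1,\|A\|_F\}.
\]
\end{theorem}
\begin{proof}
Use Proposition~\ref{prop:cheb}, take $\delta=\epsilon\nu^2/40$, and repeat independent trials until one succeeds. Each succeeds with probability at least $\|x\|^2/40$. The error is bounded by~\eqref{eq:cond}, and the time by Theorem~\ref{thm:trial} and Wald's identity.
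\end{proof}

\begin{theorem}\label{thm:reg}
Problem~\ref{prob:reg} can be solved in expected time $O(\kappa^4\ln^{14}(\kappa/\epsilon))$. The worst-case time of the same algorithm is $O(\epsilon^{-1}\kappa^4\ln^{14}(\kappa/\epsilon))$.
\end{theorem}
\begin{proof}
Use Proposition~\ref{prop:gtd3} and $\delta=10^{-5}\epsilon$. We first search for a suitable $\rho$. Call $\rho$ \emph{valid} if $\rho\ge\|\theta^*\|$, and start from $\rho=\|b\|/\sigma\in[\|\theta^*\|,\kappa\|\theta^*\|]$.

At a valid $\rho$, a trial succeeds with probability within $\delta$ of $\varrho/320$, where $\varrho=\|\theta_{k_*}\|^2/\rho^2$. By Hoeffding's inequality, $O(\ln(\kappa/\epsilon))$ trials estimate $\varrho$ within $1/20$, except with probability $\epsilon/(10(1+\log_2\kappa))$. If the estimate is below $1/8$, halve $\rho$ and repeat. When the estimate is correct, the new value is valid, because $\|\theta^*\|\le\rho\sqrt{7/40}/0.95<\rho/2$. If the estimate is at least $1/8$, stop the search. Except with probability $\epsilon/10$, the search visits only valid values, of which there are at most $1+\log_2\kappa$, and it stops with $\varrho\ge3/40$.

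Now make $O(\ln(1/\epsilon))$ fresh trials and output the first success. All of them fail with probability at most $\epsilon/10$, in which case we output an arbitrary index. By~\eqref{eq:cond}, a success is within $\epsilon/10$ of $\D_{\theta_{k_*}}$, which is within $\epsilon/2$ of $\D_{\theta^*}$ by~\eqref{eq:tv}. An index outside the $\theta$-block is also replaced by an arbitrary one, which does not increase the error.

The expected time spent at valid values of $\rho$ is at most a known bound $\bar T=O(\kappa^4\ln^{14}(\kappa/\epsilon))$. Abort the whole procedure, with an arbitrary output, at time $10\bar T/\epsilon$. By Markov's inequality, this adds at most $\epsilon/10$ to the error, so the total error is at most $\epsilon$. An invalid $\rho$ is reached with probability at most $\epsilon/10$, so the expected time is at most $2\bar T$.
\end{proof}

\begin{remark}
Suppose that a bounded-error procedure measures $r$ solution states of adaptively chosen instances of Problem~\ref{prob:reg}, each with condition number at most $\kappa$. Apply Theorem~\ref{thm:reg} with $\epsilon=1/(100r)$, and apply Markov's inequality once to the total time. All $r$ measurements are then simulated, with a small constant error, in worst-case time $r\kappa^4\,{\rm polylog}(r\kappa)$. The same argument with a sampler of cost $\epsilon^{-2}$ gives a factor $r^3$.
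\end{remark}

\section{Comparative analysis}
Table~\ref{tab} compares the running times. It omits logarithmic factors, writes $\kappa_2=\|A\|/\sigma$, and assumes that $\|f(A)b\|$ and $\|A\|$ are of constant order in Problem~\ref{prob:poly}. The earlier classical algorithms also deliver an $\epsilon$-accurate description of the solution. Our samplers, like a quantum measurement, deliver only a sample.

\begin{table}[h]
\centering
\caption{Cost of one sample with error $\epsilon$}\label{tab}
\begin{tabular}{lll}
\hline
 & Problem~\ref{prob:reg} & Problem~\ref{prob:poly}\\
\hline
Quantum & $\kappa$ \cite{cgj} & $dF$ \cite{gslw,bt}\\
Earlier classical & $\kappa^4\kappa_2^2/\epsilon^2+\kappa^4\kappa_2^6$ \cite{chen} & $d^{11}F^4/\epsilon^2$ \cite{bt}\\
This paper (expected time) & $\kappa^4$ & $d^4F^4$\\
\hline
\end{tabular}
\end{table}

We next show that expected time and two-sided access are both necessary. The lower bounds count accesses, and they concern algorithms that work in every dimension.

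\begin{theorem}\label{thm:lb1}
Let $\epsilon\le1/400$. Every classical algorithm for Problem~\ref{prob:reg} with $\kappa=3$ makes at least $\frac14\log_2\frac1{16\epsilon}$ accesses in expectation on some input, and at least $1/(400\epsilon)$ accesses in the worst case.
\end{theorem}
\begin{proof}
For $N\ge1/\epsilon$ and $\omega\in\{\pm1\}^N$ with average $\bar\omega$, let
\[
A=\begin{bmatrix}\one^T/\sqrt N&0\\\omega^T/\sqrt N&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad\text{so that}\quad AA^T=\begin{bmatrix}1&\bar\omega\\\bar\omega&2\end{bmatrix}.
\]
Then $\|A\|_F^2=3$, and $\sigma=1/\sqrt3$ is admissible. The norms and sampling distributions do not depend on $\omega$, so an access reveals at most one sign. The last coordinate of $\theta^*$ is $\bar\omega/(2-\bar\omega^2)$, and $\|\theta^*\|^2=2/(2-\bar\omega^2)$. The last index therefore has probability $\bar\omega^2/(4-2\bar\omega^2)\in[\bar\omega^2/4,\bar\omega^2/2]$.

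Let $P_\tau$ be the probability that the algorithm outputs this index when the signs are i.i.d.\ with mean $\tau$. Since $\tau^2\le\E\bar\omega^2\le\tau^2+\epsilon$,
\begin{equation}
\tau^2/4-\epsilon\le P_\tau\le\tau^2/2+2\epsilon.\label{eq:Ptau}
\end{equation}

Suppose that the expected number of accesses at $\omega=\one$ is $T$. On this input, the algorithm outputs the last index within $4T$ accesses with probability at least $1/2-\epsilon-1/4\ge1/8$. Uniform signs reproduce any such execution with probability at least $2^{-4T}$. Hence $2\epsilon\ge P_0\ge2^{-4T}/8$, which is the first claim.

Suppose instead that the algorithm never makes more than $T$ accesses. The likelihood ratio of an execution, relative to uniform signs, is $\ell_\tau=\prod(1+\tau\omega_i)$, where the product is over the signs read. With $\tau'=2\tau/(1+\tau^2)$, we have $\ell_\tau^2\le(1+\tau^2)^T\ell_{\tau'}$. The Cauchy--Schwarz inequality then gives $P_\tau^2\le e^{\tau^2T}P_0P_{\tau'}$. For $\tau^2=400\epsilon$, \eqref{eq:Ptau} yields $99^2\le2\cdot802\,e^{400\epsilon T}$. Thus $400\epsilon T\ge1$.
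\end{proof}

In particular, the worst-case bound of Theorem~\ref{thm:reg} has the optimal power of $1/\epsilon$. The last result concerns a singular value transformation of degree one.

\begin{theorem}\label{thm:lb2}
Let $\epsilon\le1/400$. Suppose that a classical algorithm has access to $b$ and only row access to $B$, where $\|B\|_F^2=\|b\|^2=2$ and $\|B^Tb\|^2\ge1/2$. If it samples within $\epsilon$ of $\D_{B^Tb}$, then it makes at least $1/(5\epsilon)$ accesses in expectation on some input.
\end{theorem}
\begin{proof}
Let $N=\lfloor1/(8\epsilon^2)\rfloor$ and $\tau=\sqrt{2/N}\ge4\epsilon$. Let $\pi$ be a uniformly random injection from $\{1,\ldots,N\}$ to $\{1,\ldots,2N\}$. Row $0$ of $B$ has all its $2N$ entries equal to $1/\sqrt{2N}$. For $1\le i\le N$, row $i$ has the single nonzero entry $-1/\sqrt N$, in column $\pi(i)$. Let $b_0=1$ and $b_i=1/\sqrt N$. Then
\[
(B^Tb)_j=\big(1-\tau\one\{j\in{\rm im}\,\pi\}\big)/\sqrt{2N}.
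\]
The image of $\pi$ thus has target probability $(1-\tau)^2/(1+(1-\tau)^2)\le(1-\tau)/2$.

Each access can be answered by revealing at most one value $\pi(i)$. After $k$ values are revealed, every column lies in the image with conditional probability at least $(N-k)/(2N-k)\ge1/2-k/(2N)$. Correctness therefore requires $1/2-\E k/(2N)\le1/2-\tau/2+\epsilon$. This gives $\E k\ge N\tau/2=\sqrt{N/2}\ge1/(5\epsilon)$.
\end{proof}

\section{Conclusion}
We used the unbiasedness and stability of primal-dual gradient dynamics to remove the polynomial dependence on precision from dequantized sampling. With two-sided access, the expected classical time is quartic in $\kappa$ or $dF$ and polylogarithmic in $1/\epsilon$, so precision gives no exponential quantum advantage. A dependence of order $1/\epsilon$ does persist for worst-case time and for row access alone. We did not optimize the logarithmic factors, whose exponents are far from the lower bound, and we make no claim about practical speed. Finding the correct exponent, and treating polynomials that are bounded only on $[-\|A\|,\|A\|]$ at the same cost, are left for future work.

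\begin{thebibliography}{99}
\bibitem{kp} I.~Kerenidis and A.~Prakash, ``Quantum recommendation systems,'' in \emph{Proc. ITCS}, 2017.
\bibitem{cgj} S.~Chakraborty, A.~Gily\'en, and S.~Jeffery, ``The power of block-encoded matrix powers: Improved regression techniques via faster Hamiltonian simulation,'' in \emph{Proc. ICALP}, 2019.
\bibitem{gslw} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe, ``Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics,'' in \emph{Proc. STOC}, 2019.
\bibitem{tang} E.~Tang, ``A quantum-inspired classical algorithm for recommendation systems,'' in \emph{Proc. STOC}, 2019.
\bibitem{chia} N.-H. Chia, A.~Gily\'en, T.~Li, H.-H. Lin, E.~Tang, and C.~Wang, ``Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning,'' \emph{Journal of the ACM}, vol.~69, no.~5, 2022.
\bibitem{bt} A.~Bakshi and E.~Tang, ``An improved classical singular value transformation for quantum machine learning,'' in \emph{Proc. SODA}, 2024, arXiv:2303.01492.
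\bibitem{lee} D.~Lee, H.-D. Lim, J.~Park, and O.~Choi, ``New versions of gradient temporal difference learning,'' arXiv:2109.04033, 2021.
\bibitem{qu} G.~Qu and N.~Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~1, pp.~43--48, 2018.
\bibitem{gst} A.~Gily\'en, Z.~Song, and E.~Tang, ``An improved quantum-inspired algorithm for linear regression,'' \emph{Quantum}, vol.~6, p.~754, 2022.
\bibitem{sm} C.~Shao and A.~Montanaro, ``Faster quantum-inspired algorithms for solving linear systems,'' \emph{ACM Transactions on Quantum Computing}, vol.~3, no.~4, 2022.
\bibitem{chen} T.~Chen, J.~L. Kim, A.~Ray, S.~Chakrabarti, D.~Herman, and N.~Kumar, ``A simple analysis of a quantum-inspired algorithm for solving low-rank linear systems,'' arXiv:2508.13108, 2025.
\bibitem{ms} N.~S. Mande and C.~Shao, ``Lower bounds for quantum-inspired classical algorithms via communication complexity,'' \emph{Quantum}, vol.~9, 2025.
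\bibitem{chko} S.~Chakrabarti, D.~Herman, J.~L. Kim, and G.~Ozgul, ``The quartic gap between quantum and dequantized algorithms for linear algebra is tight,'' arXiv:2610.42069, 2026.
\bibitem{ko} M.~S. Keane and G.~L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Transactions on Modeling and Computer Simulation}, vol.~4, no.~2, 1994.
\bibitem{jt} P.~E. Jacob and A.~H. Thiery, ``On nonnegative unbiased estimators,'' \emph{Annals of Statistics}, vol.~43, no.~2, 2015.
\bibitem{lkpr} K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos, and G.~O. Roberts, ``Simulating events of unknown probabilities via reverse time martingales,'' \emph{Random Structures \& Algorithms}, vol.~38, no.~4, 2011.
\bibitem{djr} H.~Dale, D.~Jennings, and T.~Rudolph, ``Provable quantum advantage in randomness processing,'' \emph{Nature Communications}, vol.~6, 2015.
\bibitem{fl} G.~E. Forsythe and R.~A. Leibler, ``Matrix inversion by a Monte Carlo method,'' \emph{Mathematical Tables and Other Aids to Computation}, vol.~4, 1950.
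\bibitem{lw} L.-H. Lim and J.~Weare, ``Fast randomized iteration: Diffusion Monte Carlo through the lens of numerical linear algebra,'' \emph{SIAM Review}, vol.~59, no.~3, 2017.
\bibitem{pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Annals of Probability}, vol.~22, no.~4, 1994.
\bibitem{kac} M.~Kac, ``Toeplitz matrices, translation kernels and a related problem in probability theory,'' \emph{Duke Mathematical Journal}, vol.~21, 1954.
\bibitem{spitzer} F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Transactions of the American Mathematical Society}, vol.~82, 1956.
\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:mom}}\label{app:mom}
Let $\mathcal F_t$ be generated by the pairs of the stages before $t$. Given $\mathcal F_t$, the $m$ pairs of stage $t$ are i.i.d. The walk in step 2 of a probe does not depend on the records. We call the state $(r,k)$ at which it reaches step 3 its \emph{final state}.

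\begin{enumerate}
\item \emph{One probe.} Note that $K^2/2\le\Gamma\le K^2$ and $\ln(1+K)\le q$. Given the walk and $g=g_r[k]$, integration over $u$ shows that the output $\Xi$ satisfies
\begin{equation}
\E_u\Xi=\chi g,\qquad|\Xi|\le2K^2+2|g|,\qquad\E_u\Xi^2\le8qK^2+8g^2.\label{eq:probe}
\end{equation}
Let $\phi_s[i]$ be the conditional mean of ${\rm Probe}(s,i)$ given $\mathcal F_s$. Conditioning on the first step of the walk gives $\phi_s=g_s+\sum_{t<s}c_{s,t}H^\sharp\phi_t$. Hence $\phi_s=y_s$.

\item \emph{Martingale representation.} Put $\xi_t[i]=\frac1m\sum_lH^\flat[i,j_{t,l}]\Xi_{t,l}-(H^\flat y_t)[i]$. By~\eqref{eq:gy}, $y_s=\beta_sb+\sum_{t<s}c_{s,t}(Hy_t+\xi_t)$. With $G_t=R_{s,t}H^\flat$, it follows that
\begin{equation}
y_s[i]-z_s[i]=\frac1m\sum_{t<s}\sum_{l=1}^m\big(G_t[i,j_{t,l}]\,\Xi_{t,l}-(G_ty_t)[i]\big).\label{eq:mart}
\end{equation}
By part 1, the summands are martingale differences in the lexicographic order of $(t,l)$. In particular, $\E y_s=z_s$.

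\item \emph{Bounds on $G_t$.} By~\eqref{eq:resp}, $R_{s,t}=c_{s,t}I+HP$ with $\|P\|\le K\alpha$. Since $R_{s,t}$ commutes with $H$, we have the two expressions
\[
G_t=c_{s,t}H^\flat+HPH^\flat=HR_{s,t}-c_{s,t}H^\sharp-HPH^\sharp .
\]
The $i$-th row and the $i$-th column of each of $H$, $H^\flat$ and $H^\sharp$ have norm at most $\sqrt{p_i}$. The first expression gives $|G_t[i,j]|\le2K\alpha+K\alpha$. By the second expression and~\eqref{eq:sharp}, the $i$-th row of $G_t$ has norm at most $(\alpha+\alpha+\alpha/2)\sqrt{p_i}$. Therefore
\begin{equation}
|G_t[i,j]|\le3K\alpha,\qquad\sum_jp_jG_t[i,j]^2\le9\alpha^2.\label{eq:G}
\end{equation}

\item \emph{Induction.} We prove that $\|y_s[i]-z_s[i]\|_q\le1/3$ for all $s$ and $i$. Assume this for all stages before $s$. For $r<s$, put $\bar g_r=z_r-\sum_{t<r}c_{r,t}H^\sharp z_t$. By~\eqref{eq:sup}, \eqref{eq:sharp} and Minkowski's inequality,
\[
|\bar g_r[k]|\le3K,\qquad\|\bar g_r\|\le3/2,\qquad\|g_r[k]-\bar g_r[k]\|_q\le1/2 .
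\]
The deterministic numbers $\gamma(r,k):=\|g_r[k]\|_q^2$ thus satisfy
\begin{equation}
\gamma(r,k)\le16K^2,\qquad\sum_kp_k\gamma(r,k)\le4.\label{eq:gamma}
\end{equation}
Average~\eqref{eq:probe} over the final state, and use $K\ge2$ and $q\ge8$. For $t<s$ and every fixed $j$, the output $\Xi$ of ${\rm Probe}(t,j)$ satisfies
\begin{equation}
\|\Xi\|_q\le6K^2,\qquad\big\|\E[\Xi^2\mid\mathcal F_t]\big\|_{q/2}\le24qK^2.\label{eq:Xi}
\end{equation}
By~\eqref{eq:par}, $\alpha/m\le1/(\Lambda K^3)$ and $Sm\le2\Lambda K^4\le e^q$. By~\eqref{eq:G} and~\eqref{eq:Xi}, each difference in~\eqref{eq:mart}, including the factor $1/m$, has $q$-norm at most $36K^3\alpha/m\le36/\Lambda$. The sum of the conditional variances has $(q/2)$-norm at most $216qK^2S\alpha^2/m\le216q/\Lambda$. Lemma~\ref{lem:br} now gives
\begin{equation}
\|y_s[i]-z_s[i]\|_q\le C_0\big(15q/\sqrt\Lambda+36eq/\Lambda\big)\le1/3,\label{eq:third}
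\end{equation}
where $C_1$ is fixed so that the last inequality holds. This closes the induction. Consequently, \eqref{eq:gamma} and~\eqref{eq:Xi} hold at all stages up to $S$.

\item \emph{Evaluation.} The difference $Y-y_S[i]$ is a sum of $m'\le e^q$ martingale differences. By~\eqref{eq:Xi}, each has $q$-norm at most $12/\Lambda$, and the sum of their conditional variances has $(q/2)$-norm at most $24q/\Lambda$. Hence $\|Y-y_S[i]\|_q\le1/3$ as in~\eqref{eq:third}. Together with parts 2 and 4, this proves both claims.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:cost}}\label{app:cost}
The final state $(r,k)$ of a probe is independent of the records that the probe can read.

\begin{enumerate}
\item \emph{Accuracy of screening.} Fix $(r,k)$, and let $Q=\sum_a\vartheta_a^2$. Multiply each term of the double sum in~\eqref{eq:gy} by an independent uniform sign. The resulting sum has conditional second moment $Q$ given the run. It is also a martingale of the kind treated above, because $c_{r,t}H^\flat$ obeys the bounds~\eqref{eq:G}. Jensen's inequality and the estimate in~\eqref{eq:third} give $\|Q^{1/2}\|_q\le1/3$. Hence $\Prob(Q>1)\le e^{-q}$.

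If $Q\le1$, each average in the screening has variance at most $u^2/64$. It therefore errs by more than $u/4$ with probability at most $1/4$. By Hoeffding's inequality, the median errs by more than $u/4$ with probability at most $e^{-q}$. This proves the first claim.

\item \emph{A random starting point.} Let $\psi_s(i)$ be the mean of $\gamma$ at the final state of ${\rm Probe}(s,i)$, counted as $0$ if step 3 is not reached. Put $\Psi_s=\sum_ip_i\psi_s(i)$. Condition on the first step, and use~\eqref{eq:gamma}, \eqref{eq:sharp} and the symmetry of $H^\sharp$:
\[
\Psi_s\le2+\sum_{t<s}|c_{s,t}|\sum_jp_j\psi_t(j)\sum_ip_i|H^\sharp[i,j]|\le2+\frac12\max_{t<s}\Psi_t .
\]
Hence $\Psi_s\le4$ for all $s$.

\item \emph{The number of records.} For $a\ge0$,
\begin{equation}
\Prob(u\le a)\le(a+a^2/2)/\Gamma\le(1+2a^2)/K^2.\label{eq:u}
\end{equation}
A probe is nonzero only if $u<|g|$. Given $\mathcal F_t$, the number of records of stage $t$ is binomial with $m$ trials and some success probability $\pi_t$. By~\eqref{eq:u} and Minkowski's inequality, $\|\pi_t\|_2\le(1+2\Psi_t)/K^2\le9/K^2$. The second moment of this number is at most $m^2\E\pi_t^2+m\E\pi_t$. Since $m\ge K^2$, its $2$-norm is at most $10m/K^2$. Summing over the stages gives $\|N_r\|_2\le20\Lambda K^2$.

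\item \emph{The charge.} Step 2 is executed at most twice in expectation. Moreover, $\E[u^{-2}\one\{u\ge1\}]\le2\ln K/\Gamma\le4q/K^2$. By~\eqref{eq:u}, the mean over $u$ of the last two terms of~\eqref{eq:charge} is therefore
\[
O\big(q+N_r(q^2+g_r[k]^2)/K^2\big).
\]
By part 3 and the Cauchy--Schwarz inequality, the expectation of this quantity over the records is $O(\Lambda(q^2+\gamma(r,k)))$. A probe thus has expected charge $O(q^4)$ if it starts at $i\sim p$, by part 2. It has expected charge $O(q^4K^2)$ if it starts at a fixed $i$, by~\eqref{eq:gamma}. A run consists of $O(q^2K^4)$ probes of the first kind, and an evaluation consists of $O(q^2K^2)$ probes. This proves the second and third claims.
\end{enumerate}

\end{document}
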